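# A One-Sided Proof of Smoothness for Risk-Neutral and Risk-Sensitive Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Iteration bounds for policy gradient methods rest on a smoothness constant for the objective. The main theorem of Liu, Gupta, Noorani and Tokekar gives a constant $L$ for the expected return and, when a certain ratio $\alpha$ is below one, the constant $\alpha L$ for the exponential utility. We treat both objectives with one short argument: write the utility as a sum of nonnegative increments, discard a square, and reflect the rewards. No policy gradient formula or cancellation across time steps is needed. We also observe that the hypothesis $\alpha<1$ is never met, so the risk-sensitive clause is vacuous as printed. Our argument gives an unconditional bound $L_\beta=\alpha_\beta L$ with an explicit, best possible factor $\alpha_\beta$. This factor is below one for every risk-averse parameter when rewards are nonnegative.

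## 1 Introduction

Policy gradient methods such as REINFORCE (Williams 1992) train a Reinforcement Learning (RL) agent by ascending its expected return. When the variability of the return also matters, a common alternative is to ascend an exponential utility of the return (Noorani and Baras 2021). In both cases, the standard bound on the number of iterations needed to reach an approximate first-order stationary point (FOSP) is proportional to the Lipschitz constant of the gradient.

Liu et al. (2024, Theorem 1) compare the two constants. They differentiate a gradient formula for each objective and estimate the four resulting terms separately. Most of the work concerns products of score functions from different time steps. This raises our question: *Can both constants be obtained without estimating these products at all?*

They can, because the products add up to a square. A lower bound on the curvature may ignore that square, and an upper bound is a lower bound for the negated objective. Table 1 lists the steps that this removes.

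| Proof | Type | Gradient formula | Cancelling future scores | Orthogonality of scores | Terms estimated |
|---|---|---|---|---|---|
| Yuan et al. (2022) | RN | used | used | used | 2 |
| Liu et al. (2024) | RN and RS, separately | used | used | used | 4 |
| This paper | RN and RS, together | not used | not used | not used | 1 |

**Table 1: Ingredients of the smoothness proofs.** RN is risk-neutral and RS is risk-sensitive. The only score identity in our proof is Fisher's identity at a single state.

Our contributions are the following:

- We prove the theorem of Liu et al. from one lemma, which covers every continuous nondecreasing utility. The argument is in Appendix B.1.
- We show that their hypothesis on $\alpha$ cannot hold, and we prove a risk-sensitive bound that needs no such hypothesis.
- We show with a two-state example that our factor is optimal, and that their formula becomes false if its hypothesis is simply deleted.

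## 2 Related Work

### 2.1 Risk-Sensitive Reinforcement Learning

Noorani and Baras (2021) introduced REINFORCE with an exponential criterion, and Noorani, Mavridis and Baras (2022) studied its robustness. Granados and Pacheco (2026) derived policy gradient theorems for the entropic risk measure. Bäuerle and Rieder (2014) treated general utilities of a discounted total by dynamic programming. Our device of completing a truncated return with its worst possible tail is familiar from that setting.

### 2.2 Smoothness and Convergence Analysis

Papini, Pirotta and Restelli (2022) obtained a smoothness constant of order $(1-\gamma)^{-3}$ from expected bounds on the derivatives of the log-policy. Yuan, Gower and Lazaric (2022) improved it to the constant $L$ below. Theirs is the shortest earlier proof we know, and the risk-neutral calculation of Liu et al. follows it. Khaled and Richtárik (2023) provide the passage from smoothness to iteration complexity.

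The sign we exploit is known. Furmston and Barber (2012) noted that the outer-product part of the Hessian is positive semidefinite for nonnegative rewards, and they dropped it to build an approximate Newton method. It is also classical that a semiconvex and semiconcave function has a Lipschitz gradient (Cannarsa and Sinestrari 2004). Our contribution is to combine these observations into a proof that covers nonlinear utilities and loses nothing in the constant.

## 3 Preliminaries

### 3.1 Markov Decision Process (MDP)

Consider an MDP with measurable state and action spaces, transition kernel $\mathcal P$, initial distribution $\rho$ and discount factor $\gamma\in[0,1)$. Rewards lie in $[r_{\min},r_{\max}]$, where $-r_{\max}\le r_{\min}<r_{\max}$. Thus $r_{\max}$ bounds $|r|$, as it does in the proof of Liu et al. Write $r_t=r(s_t,a_t)$ and

$$
\mathcal R=\sum_{t\ge0}\gamma^tr_t,\qquad m=\frac{r_{\min}}{1-\gamma},\qquad M=\frac{r_{\max}}{1-\gamma},\qquad D=M-m .
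$$

Then $\mathcal R\in[m,M]$ and $D\le 2M$.

### 3.2 Risk-Neutral Objective

The policy $\pi_\theta(a\mid s)$ is a positive density with respect to a fixed $\sigma$-finite measure $da$. It is measurable in $(s,a)$ and twice continuously differentiable in $\theta\in\mathbb R^d$. The risk-neutral objective is $J(\theta)=\mathbb E_\theta[\mathcal R]$.

A function is *$K$-smooth* if it is differentiable and its gradient is $K$-Lipschitz. Norms are Euclidean or spectral, and $y^-=\max\{-y,0\}$.

## 4 Risk-Sensitive Policy Gradient

For $\beta\ne0$, the risk-sensitive objective is

$$
J_\beta(\theta)=\mathbb E_\theta\Big[\frac1\beta e^{\beta\mathcal R}\Big],\qquad J_\beta^*=\sup_\theta J_\beta(\theta).
$$

Negative $\beta$ expresses risk aversion. The algorithm iterates $\theta_{t+1}=\theta_t+\eta\widehat\nabla J_\beta(\theta_t)$ with fresh samples at each step. The following assumption is used only for the iteration count.

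**Assumption 1 (Expected smoothness).** *The estimator is unbiased, and there are $A,B,C\ge0$, not all zero, such that for all $\theta$,*

$$
\mathbb E\|\widehat\nabla J_\beta(\theta)\|^2\le2A\big(J_\beta^*-J_\beta(\theta)\big)+B\|\nabla J_\beta(\theta)\|^2+C .
$$

Unbiasedness requires care. The reward-to-go estimator of Liu et al. omits the factor $\exp(\beta\sum_{k<t}\gamma^kr_k)$ from its $t$-th term, and it is biased in general. Our smoothness results concern $J_\beta$ itself and involve no estimator.

## 5 Iteration Complexity Comparison

### 5.1 From Smoothness to Iteration Complexity

We first record the bound of Khaled and Richtárik (2023), which underlies Corollaries 1 and 2 of Liu et al. Appendix A gives a short proof.

**Proposition 1.** *Let $J_\beta$ be $L_\beta$-smooth, let Assumption 1 hold, and put $\delta_0=J_\beta^*-J_\beta(\theta_0)$. If $\eta>0$ and $L_\beta B\eta<2$, then*

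$$
\min_{t<T}\mathbb E\|\nabla J_\beta(\theta_t)\|^2\le\frac{2\delta_0(1+L_\beta\eta^2A)^T}{\eta T(2-L_\beta B\eta)}+\frac{L_\beta C\eta}{2-L_\beta B\eta}.
$$

*In particular, $\min_{t<T}\mathbb E\|\nabla J_\beta(\theta_t)\|\le\epsilon$ when*

$$
\eta=\min\Big\{\frac1{\sqrt{L_\beta AT}},\frac1{L_\beta B},\frac{\epsilon^2}{2L_\beta C}\Big\},\qquad
T\ge\frac{12\delta_0L_\beta}{\epsilon^2}\max\Big\{B,\frac{12\delta_0A}{\epsilon^2},\frac{2C}{\epsilon^2}\Big\}.
$$

Exact gradients have $A=C=0$ and $B=1$, so $\mathcal O(\epsilon^{-2})$ iterations suffice for them. The same statement holds for $J$. It remains to compare the smoothness constants.

### 5.2 Characterizing the Relative Smoothness

Liu et al. attach to a trajectory the ratio

$$
\alpha=\frac{e^{|\beta|x}}{|\beta|x},\qquad x=\sum_{t\ge0}\gamma^t|r_t|>0, \tag{1}
$$

and suppose that $\alpha<1$. They also make the following standard assumption.

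**Assumption 2.** *There are $F_1,F_2>0$ such that, for all $s$ and $\theta$,*

$$
\mathbb E_{a\sim\pi_\theta(\cdot\mid s)}\|\nabla\log\pi_\theta(a\mid s)\|^2\le F_1^2,\qquad
\mathbb E_{a\sim\pi_\theta(\cdot\mid s)}\|\nabla^2\log\pi_\theta(a\mid s)\|\le F_2 .
$$

**Theorem 1.** *Let Assumption 2 hold, let $\beta\neq0$, and put $\Lambda=\max\{e^{\beta m},e^{\beta M}\}$.*

*(a) The objective $J$ is $L$-smooth, where*

$$
L=\frac{r_{\max}}{(1-\gamma)^2}(F_1^2+F_2).
$$

*(b) The objective $J_\beta$ is $L_\beta$-smooth, where $L_\beta=\alpha_\beta L$ and*

$$
\alpha_\beta=\frac{(1-\gamma)\Lambda}{2|\beta|M}\sum_{t\ge0}\big(1-e^{-|\beta|D\gamma^t}\big)<\frac{D}{2M}\,\Lambda . \tag{2}
$$

*In particular, $0<\alpha_\beta<1$ whenever $\beta<0$ and $r_{\min}\ge0$.*

*(c) With $\alpha$ as in (1), $J_\beta$ is $\alpha L$-smooth if either $\alpha<1$ or $\Lambda\le e$.*

The proof is in Appendix B. Part (a) and the first case of (c) are the theorem of Liu et al. Their additional assumption that $J$ is smooth with some constant is not needed.

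**The first case of (c) is vacuous.** Since $e^u\ge eu$ for $u>0$, the ratio (1) is always at least $e$. The risk-sensitive content therefore lies in (b) and the second case of (c). The calculation of Liu et al. does not establish these: it moves a sum over $t$ into an exponent while keeping $t$ as the upper limit of other sums.

Liu et al. report a minimum ratio of $\beta^2e$. That value belongs to the rescaled objective $\beta^2J_\beta=\mathbb E_\theta[\beta e^{\beta\mathcal R}]$, whose ratio $\beta^2\alpha$ can be below one. Multiplying (c) by $\beta^2$ proves this reading of their theorem whenever $\Lambda\le e$. This covers all $\beta<0$ when $r_{\min}\ge0$, and all $|\beta|\le1/M$ for arbitrary rewards. The next section shows that some restriction is necessary.

## 6 A Worst-Case Environment

Take two states, *live* and *absorbed*, and two actions, *stay* and *quit*. The agent starts live and is absorbed forever once it quits. For $\beta<0$, staying while live pays $r_{\min}$, and every other state-action pair pays $r_{\max}$. For $\beta>0$, the two rewards are exchanged. In both states, the policy quits with probability

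$$
q(\theta)=\zeta-\zeta^2\cos\theta,\qquad\theta\in\mathbb R,\quad0<\zeta\le\tfrac14 .
$$

**Proposition 2.** *This policy satisfies Assumption 2 with $F_1^2=2\zeta^3$ and $F_2=2\zeta^2+2\zeta^3$. With these constants, $|J_\beta''(0)|/L\to\alpha_\beta$ as $\zeta\to0$.*

The proof is in Appendix C. It follows that no smaller factor depending only on $\beta,\gamma,r_{\min},r_{\max}$ can replace $\alpha_\beta$.

For example, let $\gamma=\frac12$, $r_{\max}=-r_{\min}=400$ and $\beta=-0.01$. Every trajectory has $x=800$, so $\alpha=e^8/8$ and $\beta^2\alpha<0.04$. The first five terms of (2) give

$$
\frac{\alpha_\beta}{\alpha}=\frac14\sum_{t\ge0}\big(1-e^{-16/2^t}\big)>1.1 .
$$

For small $\zeta$, therefore, $J_\beta$ is not $\alpha L$-smooth. The rescaled reading fails here too, although its ratio is below one.

## 7 Conclusions

A single one-sided estimate gives the smoothness constants of both objectives. It recovers the theorem of Liu et al. and supplements its vacuous risk-sensitive clause with an optimal bound valid for every $\beta\neq0$.

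**Limitations and Future Work.** A smaller smoothness constant does not by itself imply faster learning, because flattening an objective also makes the FOSP criterion easier to meet. Moreover, the factor $D/(2M)$ in (2) is available for $J$ as well, so only the remaining gain is due to risk aversion. A comparison of the two algorithms that is invariant under rescaling remains to be made.

## References

- Bäuerle, N.; and Rieder, U. 2014. More risk-sensitive Markov decision processes. *Mathematics of Operations Research* 39(1).
- Cannarsa, P.; and Sinestrari, C. 2004. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser.
- Furmston, T.; and Barber, D. 2012. A unifying perspective of parametric policy search methods for Markov decision processes. *NIPS 25*.
- Granados, A.; and Pacheco, J. 2026. Risk-sensitive exponential actor critic. arXiv:2602.07202.
- Khaled, A.; and Richtárik, P. 2023. Better theory for SGD in the nonconvex world. *TMLR*.
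- Liu, R.; Gupta, A.; Noorani, E.; and Tokekar, P. 2024. Towards efficient risk-sensitive policy gradient: An iteration complexity analysis. arXiv:2403.08955.
- Noorani, E.; and Baras, J. S. 2021. Risk-sensitive REINFORCE: A Monte Carlo policy gradient algorithm for exponential performance criteria. *IEEE CDC*.
- Noorani, E.; Mavridis, C. N.; and Baras, J. S. 2022. Risk-sensitive reinforcement learning with exponential criteria. arXiv:2212.09010.
- Papini, M.; Pirotta, M.; and Restelli, M. 2022. Smoothing policies and safe policy gradients. *Machine Learning* 111. arXiv:1905.03231.
- Williams, R. J. 1992. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8.
- Yuan, R.; Gower, R. M.; and Lazaric, A. 2022. A general sample complexity analysis of vanilla policy gradient. *AISTATS*. arXiv:2107.11433.

# Appendix

## A Proof of Proposition 1

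Put $\delta_t=\mathbb E[J_\beta^*-J_\beta(\theta_t)]$, $\lambda=1+L_\beta\eta^2A$ and

$$
b=\eta\Big(1-\frac{L_\beta B\eta}2\Big)\min_{t<T}\mathbb E\|\nabla J_\beta(\theta_t)\|^2-\frac{L_\beta C\eta^2}2 .
$$

Smoothness gives

$$
J_\beta(\theta_{t+1})\ge J_\beta(\theta_t)+\eta\langle\nabla J_\beta(\theta_t),\widehat\nabla J_\beta(\theta_t)\rangle-\frac{L_\beta\eta^2}2\|\widehat\nabla J_\beta(\theta_t)\|^2 .
$$

Taking expectations and using Assumption 1 yields $\delta_{t+1}\le\lambda\delta_t-b$ for $t<T$. If $b>0$, iterating gives $0\le\delta_T\le\lambda^T\delta_0-Tb$. Hence $b\le\lambda^T\delta_0/T$ whatever the sign of $b$, which is the first claim.

The stated $\eta$ and $T$ ensure that $\lambda^T\le3$, $2-L_\beta B\eta\ge1$, $L_\beta C\eta\le\epsilon^2/2$ and $\eta T\ge12\delta_0/\epsilon^2$. The bound is then at most $\epsilon^2$, and Jensen's inequality gives the second claim. ∎

## B Proof of Theorem 1

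### B.1 The Argument

Put $\kappa=(F_1^2+F_2)/2$. The following lemma uses only $r_{\min}\le r\le r_{\max}$, with no condition on the signs or relative sizes of the two bounds.

**Lemma 1.** *Let Assumption 2 hold and let $U:[m,M]\to\mathbb R$ be continuous and nondecreasing. Let $\omega_t$ be the largest increase of $U$ over a subinterval of length $D\gamma^t$. If $K=\kappa\sum_{t\ge0}\omega_t$ is finite, then $J_U(\theta)=\mathbb E_\theta[U(\mathcal R)]$ is $K$-smooth.*

*Proof.* Primes denote derivatives in $\theta$ along a fixed unit vector $v$. As in the earlier proofs, we differentiate under sums and integrals. Section B.2 shows that no extra hypothesis is needed for the conclusion.

Let $g=(\log\pi_\theta)'$ and $h=(\log\pi_\theta)''$. At any state, differentiating $\int\pi_\theta\,da=1$ twice gives Fisher's identity $\mathbb E_ah=-\mathbb E_ag^2$. Hence

$$
\mathbb E_ah^-=\tfrac12\big(\mathbb E_a|h|+\mathbb E_ag^2\big)\le\kappa . \tag{3}
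$$

*Telescope.* The return guaranteed after $t$ steps is $W_t=\sum_{k<t}\gamma^kr_k+\gamma^tm$. It increases from $m$ to $\mathcal R$, and $\mathcal R-W_t\le D\gamma^t$. So the increments $d_t=U(W_{t+1})-U(W_t)$ satisfy

$$
d_t\ge0,\qquad\sum_{t\ge k}d_t=U(\mathcal R)-U(W_k)\le\omega_k .
$$

Each $d_t$ depends only on $(s_0,a_0,\dots,s_t,a_t)$. The law of this prefix is $p_t\,d\mu_t$, where $p_t=\prod_{k\le t}\pi_\theta(a_k\mid s_k)$ and the measure $\mu_t$, built from $\rho$, $\mathcal P$ and $da$, does not depend on $\theta$. Thus

$$
J_U=U(m)+\sum_t\int d_t\,p_t\,d\mu_t . \tag{4}
$$

*Discard the square.* Writing $h_k$ for $h$ at $(s_k,a_k)$, we have

$$
p_t''=p_t\big((\log p_t)'\big)^2+p_t(\log p_t)''\ \ge\ -p_t\sum_{k\le t}h_k^- .
$$

Therefore

$$
-J_U''\ \le\ \mathbb E_\theta\Big[\sum_td_t\sum_{k\le t}h_k^-\Big]=\sum_k\mathbb E_\theta\Big[h_k^-\sum_{t\ge k}d_t\Big]\ \le\ \kappa\sum_k\omega_k=K . \tag{5}
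$$

*Reflect.* Replace $r$ by $-r$ and $U(y)$ by $-U(-y)$ on $[-M,-m]$. The new utility is nondecreasing, the numbers $\omega_t$ are unchanged, and the objective becomes $-J_U$. So (5) also gives $J_U''\le K$. Since $v$ was arbitrary, $J_U$ is $K$-smooth. ∎

*Proof of Theorem 1.* Note that $L=2\kappa M/(1-\gamma)$.

(a) For $U(y)=y$ we have $\omega_t=D\gamma^t$, so $K=\frac D{2M}L\le L$.

(b) The function $U(y)=e^{\beta y}/\beta$ is increasing. It is steepest at $M$ if $\beta>0$ and at $m$ if $\beta<0$. Hence

$$
\omega_t=\frac{\Lambda}{|\beta|}\big(1-e^{-|\beta|D\gamma^t}\big),
$$

and $K=\alpha_\beta L$. The inequality in (2) follows from $1-e^{-u}<u$ for $u>0$. If $\beta<0$ and $r_{\min}\ge0$, then $\Lambda\le1$, so $\alpha_\beta<1$.

(c) We always have $\alpha\ge e$, so the first case does not occur. In the second case, $\alpha_\beta<\Lambda\le e\le\alpha$, and (b) applies. ∎

### B.2 Differentiation Under the Integral

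We interchanged derivatives and integrals in (3) and in the first inequality of (5). Both interchanges can be replaced by Taylor's formula for a $C^2$ function:

$$
\Delta_\delta f(\theta):=f(\theta+\delta v)+f(\theta-\delta v)-2f(\theta)=\int_{-\delta}^{\delta}(\delta-|z|)\,f''(\theta+zv)\,dz . \tag{6}
$$

*For (3).* Fix a state and a line in direction $v$. Assumption 2 gives $\int|\pi_\theta''|\,da\le2\kappa$. Apply (6) to $\pi_\theta$ and integrate in $a$ by Fubini's theorem. The left side vanishes. Dividing by $\delta^2$ and letting $\delta\to0$ shows, by Lebesgue's differentiation theorem, that $\int\pi_\theta''\,da=0$ at almost every point of the line. So the bound $\mathbb E_ah^-\le\kappa$ holds on a dense subset of the line. Since $\pi_\theta h^-$ is nonnegative and continuous in $\theta$, Fatou's lemma extends it to every point.

*For (5).* The remaining steps of (5) involve only nonnegative terms, and they show that $\sum_t\int d_t(p_t'')^-\,d\mu_t\le K$ at every $\theta$. Applying (6) to each $p_t$ in (4) and using Tonelli's theorem gives $\Delta_\delta J_U\ge-K\delta^2$. Reflection then gives $|\Delta_\delta J_U|\le K\delta^2$.

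The function $J_U$ is bounded. It is also continuous, because each term of (4) is continuous by Scheffé's lemma and the tails are at most $\omega_k\to0$. Its mollifications inherit the bound on second differences, so their Hessians have norm at most $K$. Being uniformly bounded, they also have uniformly bounded gradients. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$. Its limit $J_U$ is therefore $K$-smooth. ∎

## C Proof of Proposition 2

For $\zeta\le\frac14$ we have $q(1-q)\ge\zeta/2$ and $|q'|,|q''|\le\zeta^2$. Using $\pi h=\pi''-\pi g^2$, we get

$$
\mathbb E_ag^2=\frac{(q')^2}{q(1-q)}\le2\zeta^3,\qquad\mathbb E_a|h|\le2|q''|+\mathbb E_ag^2\le2\zeta^2+2\zeta^3 .
$$

This verifies Assumption 2, with $\kappa=\zeta^2(1+2\zeta)$.

The agent first quits at time $t$ with probability $q(1-q)^t$. Its return is then $m+D\gamma^t$ if $\beta<0$, and $M-D\gamma^t$ if $\beta>0$. With $U$ and $\omega_t$ as in the proof of Theorem 1(b), the corresponding utilities are $U(m)+\omega_t$ and $U(M)-\omega_t$. Hence

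$$
J_\beta(\theta)=\text{const}\pm G(q(\theta)),\qquad G(q)=\sum_t\omega_t\,q(1-q)^t .
$$

Since $\omega_t\le\Lambda D\gamma^t$, the function $G$ is analytic near $0$, and $G'(0)=\sum_t\omega_t$. Finally, $q'(0)=0$ and $q''(0)=\zeta^2$, so

$$
\frac{|J_\beta''(0)|}{\alpha_\beta L}=\frac{\zeta^2\,|G'(\zeta-\zeta^2)|}{\zeta^2(1+2\zeta)\sum_t\omega_t}\longrightarrow1\qquad\text{as }\zeta\to0 .\qquad∎
$$
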